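# Asynchronous residual projection: accelerated convergence for linear inverse problems on arbitrary schedules

Claude

*Autonomous unpublished manuscript*

Parallel residual projection (PRP) solves a least-squares problem by distributing column blocks to $p$ agents and combining their answers with weights $w_i$. It converges exponentially, but every stage waits for the slowest agent. We remove this synchronization. To an arbitrary schedule of answers we attach a root-mean-square clock $\phi$, which equals the stage number when the agents are synchronized. Suppose that the sub-problems are solved exactly and that a lower bound $\lambda$ on the spectral gap of PRP is known. We give a deterministic method whose error decays like $\exp(-c\sqrt{\lambda}\,\phi)$ if the schedule is known in advance. If nothing is known about the schedule, the exponent loses a factor of order $\sqrt{\log\log(1/\min_i w_i)}$. Conversely, when all weights are at most $1/2$, $\lambda\le\min_i w_i/64$ and the dimension is unrestricted, the exponent $\sqrt\lambda\,\phi$ is optimal up to a constant on every fixed schedule. This holds among all randomized methods that access the matrix through the sub-problems. In particular, the cost of a solve is governed by the root mean square of the agents' solving times, rather than by their maximum.

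## Background

Large linear inverse problems (LIPs) in imaging, geophysics and network inference often exceed the memory of one machine. Consider the LIP

$$\min_x\|Ax-b\|,\qquad A=[A_1,\dots,A_p]\in\mathbb R^{m\times n},\tag{1}$$

in which agent $i$ stores the column block $A_i$. Let $P_i$ be the orthogonal projector onto the range of $A_i$, and fix positive weights with $\sum_iw_i=1$.

The PRP algorithm of Miao, Narayanan and Li [1] replaces the residual $R$ by $R-\sum_iw_iP_iR$ at each stage. Their main theorem gives exponential convergence for every partition, every choice of weights and every method of solving the sub-problems. The contraction factor per stage is $1-\lambda_w$, where $\lambda_w$ is the smallest positive eigenvalue of $\sum_iw_iP_i$.

The synchronous theory of such simultaneous projection methods is well developed [2,3]. Polynomial acceleration improves $\lambda_w$ to $\sqrt{\lambda_w}$ in the exponent [4], and square-root lower bounds are known in closely related models [5,6]. A count of stages, however, hides their duration. Blocks differ in width, machines differ in speed, and randomized sub-problem solvers have random running times.

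Asynchronous iterations [7] address this difficulty. Under arbitrary delays, their rates are usually unaccelerated and are expressed through the maximal delay [8] or the number of *epochs* [9]. An epoch is a time interval in which every agent starts and finishes a job. One can accelerate by performing one Chebyshev step per epoch, but the slowest agent then still sets the pace.

Sharper results hold in other settings. Accelerated asynchronous coordinate descent uses random block selection and bounded delays [10]. Bounds in terms of average delays assume a common objective or bounded dissimilarity [11], and bounds in terms of individual delays are available without acceleration [12]. The optimal time complexities in [13,14] constrain only the smoothness of the total objective; for exact gradients of different local objectives, they are again set by the slowest agent. The graph-oracle lower bounds of [15] give all workers the same objective. Gradient sliding [16] uses two oracles at different prescribed frequencies, and nesting it costs a constant factor per level [17].

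In this work, we develop the *asynchronous residual projection* (ARP) and prove upper and lower bounds for each individual schedule. We know of no earlier accelerated guarantee for (1) in terms of mean-square delays under arbitrary asynchrony, and of no earlier matching bound of this kind.

## Methods

Agent $i$ contacts a central device at times $0=t_{i,0}<t_{i,1}<\cdots$, finitely often in each bounded interval. Its job $J=(i,j)$ consists of receiving a vector $q$ at time $t_{i,j-1}$ and returning $A_i^\dagger q$ and $P_iq$ at time $t_{i,j}$. These times form the *schedule*, on which we place no other restriction. Arithmetic is exact, and computation at the central device takes no time. We write $w_J=w_i$ and $w_{\min}=\min_iw_i$. We denote a solution of (1) by $x^*$ and its residual by $R^*$.

Let $0=\sigma_0<\sigma_1<\cdots$ be the distinct contact times, called *events*. Put $\phi(0)=0$, and define $\phi(\sigma_v)$ as the larger root of

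$$\sum_{i=1}^pw_i\big(\phi(\sigma_v)-\phi(t_i^-)\big)^2=1,\tag{2}$$

where $t_i^-$ is the last contact of agent $i$ strictly before $\sigma_v$. Keep $\phi$ constant on $[\sigma_v,\sigma_{v+1})$. Thus the clock advances until the root-mean-square age of the running jobs is one. It counts stages on a synchronous schedule, and it is never smaller than the number of completed epochs (see Supplementary Information, Section S.1).

The central device keeps a step counter $k$, residuals $z_1,z_2,\dots$, and their sums $Y_k=z_1+\dots+z_k$, with $Y_0=0$. At each event it does three things:

1. It collects the answers.
2. It makes as many steps as it is allowed.
3. It sends $Y_k$ to the agents present, and records $k$ as the *stamp* of their new jobs.

Step $k$ is allowed when

$$\sum_iw_i(k-s_i)^2\le4,\tag{3}$$

where $s_i$ is the stamp of the latest answer of agent $i$, initially $0$.

For a job $J$ of agent $i$, let $s_J$ be its stamp and $\ell_J$ the stamp of the preceding job of that agent ($0$ for the first job). Let $e_J$ be the index of the first step after its answer arrives. The difference of two consecutive answers gives

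$$d_J=w_iP_i(Y_{s_J}-Y_{\ell_J}).$$

Step $k$ computes $z_k$ from

$$Mz_k+\sum_{1\le s<k}h_k(s)(z_s-z_k)=Mb-\sum_{J:\,e_J\le k}(k-\ell_J)\,d_J.\tag{4}$$

To define the coefficients, put

$$L=2+\ln(1/w_{\min}),\qquad\beta=\ln(1+\sqrt L),\qquad\mathcal O_k(s)=\{J:\ell_J<s,\ e_J>k\}.$$

For $1\le s\le k$, let $W_k(s)=\sum_{J\in\mathcal O_k(s)}w_J$ and

$$h_k(s)=2\beta\sum_{J\in\mathcal O_k(s)}w_J(s-\ell_J)+6\beta\sqrt{W_k(s)/L},\qquad M=34\beta.\tag{5}$$

These quantities involve only stamps already issued, so no knowledge of the future is needed.

Given $0<\lambda\le\lambda_w$, a *run* consists of $K=\lceil2\sqrt{M/\lambda}\rceil$ steps. The next run starts with $Y_K/K$ in place of $b$. Rule (3) always uses the total step count. In (4) and (5), indices are counted from the start of the run, and earlier stamps are replaced by $0$, with answer $0$. Every $z_k$ is the residual of a coefficient vector obtained by the same linear operations on the sub-problem solutions. The estimate $\hat x(T)$ is the vector belonging to the last run completed by time $T$, or zero if there is none.

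For every $A$, $b$, schedule and time $T$, this method satisfies

$$\|A(\hat x(T)-x^*)\|\le2\exp\!\big(-c\sqrt{\lambda/\beta}\;\phi(T)\big)\,\|Ax^*\|,\tag{6}$$

where $c>0$ is an absolute constant. If the schedule up to $T$ is known beforehand, a *planned* version satisfies (6) with $\beta$ replaced by $1$ (see Supplementary Information, Section S.2, Theorem S.1). For equal weights, $\beta$ grows like $\log\log p$ and is below $3$ for $p\le10^{100}$.

The clock cannot be improved. Fix any schedule and any $T$, and assume $\max_iw_i\le1/2$ and $\lambda\le w_{\min}/64$. There is then a random LIP of sufficiently large dimension, with $\lambda_w\ge\lambda$, on which every method using these jobs has

$$\|A(\hat x(T)-x^*)\|\ge\tfrac15\exp\!\big(-83\sqrt\lambda\,\phi(T)\big)\,\|Ax^*\|\tag{7}$$

with probability at least $0.9$ (see Supplementary Information, Section S.3, Theorem S.2). Every matrix of full column rank has $\lambda_w\le w_{\min}$, so for such matrices the assumption on $\lambda$ excludes only a constant-factor range.

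Several ingredients have antecedents. Rule (3) is a mean-square relaxation of bounded staleness [18], and the right side of (4) is a form of gradient extrapolation [19]. Stabilizing a delayed system by accounting for stored energy is standard in control [20]. Root-mean-square costs and age-dependent weights occur in variable-time quantum algorithms [21,22]. The lower bound uses duality in the spirit of performance estimation [23], followed by the random-rotation simulation of [24,25].

## Results

We illustrate the bounds with three analytical examples. All use the following consequence of Lemma S.1. If $T>0$ is an event and $|J|$ is the duration of job $J$ within $[0,T]$, then

$$\phi(T)\ge\frac{T}{3\,\tau_{\rm rms}},\qquad\tau_{\rm rms}^2=\frac1T\sum_Jw_J|J|^3.\tag{8}$$

**Example 1: Agents of different speeds.** Suppose agent $i$ handles one job at a time and needs time $\tau_i$ for it. Under the assumptions of (7), the optimal worst-case time to reach a sufficiently small relative error $\epsilon$ is

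$$\Theta\left(\sqrt{\frac{\sum_iw_i\tau_i^2}{\lambda}}\;\ln\frac1\epsilon\right),\tag{9}$$

even among methods that choose when jobs start (see Supplementary Information, Section S.4). Take equal weights and $\tau_i=\sqrt{p/i}$. Up to constants, the guaranteed time to halve the error is $\sqrt p/\lambda$ for PRP, $\sqrt{p/\lambda}$ for its Chebyshev acceleration, and $\sqrt{(\ln p)/\lambda}$ for planned ARP. By (9), the remaining logarithm is necessary.

**Example 2: A moving straggler.** Take equal weights. Suppose that at each moment one agent is working on a job of length $\sqrt p$, while all other jobs have length one. An adversary may change the slow agent after each slow job.

No epoch fits in the interior of a slow job, so there are $O(1+T/\sqrt p)$ epochs by time $T$. On the other hand, $\tau_{\rm rms}^2\le2$. Without predicting the straggler, ARP therefore improves the accelerated epoch bound by a factor of order $\sqrt{p/\log\log p}$.

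**Example 3: Random solving times.** Let all durations be independent copies of a positive variable $\tau$ with $\mathbb E\tau^3<\infty$. By the strong law of large numbers, $\tau_{\rm rms}^2\to\mathbb E\tau^3/\mathbb E\tau$ almost surely, whatever the number of agents. A synchronous stage lasts for the maximum of $p$ copies. For a Pareto law of index $a>3$, that maximum is of order $p^{1/a}$.

## Discussion

The convergence theorem of [1] concerns the synchronous schedule and has exponent of order $\lambda_wk$ for small $\lambda_w$. Bound (6) covers every schedule, replaces the gap by its square root, and replaces the stage number by $\phi$. The agents solve the same kind of sub-problem as in PRP. The central device needs only $O(p)$ stored vectors, because $h_k$ is piecewise affine with at most $2p$ breakpoints.

The proof of (6) does not use $P_i^2=P_i$; the inequalities $0\preceq P_i\preceq I$ suffice. A group $S$ of agents that wait for one another can therefore be treated as one agent, whose weight before normalization is any bound on $\|\sum_{i\in S}w_iP_i\|$. With a single group, this recovers the usual condition-number bound for Chebyshev iteration up to a constant. On synchronous schedules we claim no gain over that bound.

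The results have three further limitations. We do not know whether the factor $\sqrt\beta$ is necessary for unknown schedules. The hard instance in (7) depends on the schedule, so faster rates remain possible for random schedules independent of the data. Finally, the constants are not optimized, and we report no numerical experiments.

## Conclusions

Residual projection with exact sub-problem solves can be accelerated on an arbitrary asynchronous schedule. Under the stated conditions on the weights and the gap, and in large dimension, the best worst-case exponent on a known schedule is of order $\sqrt\lambda\,\phi(T)$. A deterministic method that knows nothing about the schedule attains this exponent to within the factor $O(\sqrt\beta)$.

# Supplementary Information

Fix $T$, let $\sigma_0,\dots,\sigma_N$ be the events in $[0,T]$, and write $\phi_v=\phi(\sigma_v)$. Put $t_{i,-1}=-\infty$. Replace the contacts of each agent after $T$ by two fictitious contacts at $+\infty$. No steps are made after $T$.

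## S.1 The root-mean-square clock

By induction, the left side of (2) is at most one when $\phi_{v-1}$ is substituted for $\phi_v$. Hence $\phi_v$ exists and $\phi_v\ge\phi_{v-1}$.

Suppose $[t,t']$ is an epoch and $\sigma_v$ is its last event. Then $t_i^-\ge t$ for every $i$, so (2) gives $\phi(t')\ge\phi(t)+1$.

For a nondecreasing sequence $y=(y_0,\dots,y_N)$ and $J=(i,j)$, define

$$y[J]=\sum_{1\le v\le N:\ t_{i,j-1}<\sigma_v\le t_{i,j}}(y_v-y_{v-1}),\qquad\mathcal E(y)=\sum_Jw_J\,y[J]^3.$$

**Lemma S.1.** *We have $\mathcal E(\phi)\le3\phi_N$. Moreover, every nondecreasing $y$ satisfies $(y_N-y_0)^3\le9\phi_N^2\,\mathcal E(y)$.*

*Proof.* Within the job $(i,j)$, put $a_v=\phi_v-\phi(t_{i,j-1})$. Then $a_v^3-a_{v-1}^3\le3a_v^2(\phi_v-\phi_{v-1})$. Multiply by $w_i$, sum over all jobs and events, and use (2). This gives the first claim.

By (2), the $p$ jobs containing an event $v\ge1$ satisfy $\sum_Jw_J\phi[J]^2\ge1$. Hölder's inequality then gives

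$$y_N-y_0\le\sum_Jw_J\,\phi[J]^2\,y[J]\le(3\phi_N)^{2/3}\,\mathcal E(y)^{1/3}.\qquad\blacksquare$$

The choice $y_v=\sigma_v$ proves (8).

## S.2 Convergence of ARP

Call the time interval $(t_{i,j-2},t_{i,j})$ the *window* of $J=(i,j)$. Each event lies in one or two windows of each agent. The steps made in the window of $J$ are those with $\ell_J<k<e_J$. We say that $J$ is *open* at these steps, and denote their number by $n_J=e_J-\ell_J-1$. Let $k_T$ be the total number of steps.

We call the method (3)–(5) the *online* version. The *planned* version replaces (3) by choosing the number of steps at each event so as to minimize

$$\sum_Jw_Jn_J^3-8k_T.\tag{S.1}$$

A minimizer exists because of the cubic growth. The planned version then uses (4) with

$$h_k(s)=\sum_{J\in\mathcal O_k(s)}w_Jn_J,\qquad M=9.\tag{S.2}$$

**Theorem S.1.** *Let $A\ne0$, $b$, the partition, the positive weights and the schedule be arbitrary. Let $0<\lambda\le\lambda_w$, and assume that the sub-problems are solved exactly. The online version satisfies (6) for every $T$. The planned version for the horizon $T$ satisfies (6) with $\beta$ replaced by $1$.*

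The proof uses three lemmas. The first shows that the step counter keeps pace with the clock.

**Lemma S.2.** *In both versions, $k_T\ge\phi(T)/118$. At every step $k$,*

$$\sum_{J\ \rm open}w_J(k-\ell_J)^2\le8\quad\text{(online)},\qquad\sum_{J\ \rm open}w_Jn_J^2\le8\quad\text{(planned)}.\tag{S.3}$$

*Proof.* We establish (S.3) together with

$$\sum_Jw_Jn_J^3\le24k_T,\qquad\sum_{J:\ \sigma_v\in\text{window of }J}w_Jn_J^2\ge1\quad(0\le v\le N).\tag{S.4}$$

*Online version.* Each agent has at most two open jobs, and both have $\ell_J\ge s_i$. Thus (3) gives (S.3). Since $n^3\le3\sum_{a=1}^na^2$, summing (S.3) over the steps gives the first part of (S.4).

If the counter stops at $k$ during an event, then $\sum_iw_i(k+1-s_i)^2>4$. By the triangle inequality, $\sum_iw_i(k-s_i)^2>1$. The next job that agent $i$ will deliver has $\ell_J=s_i$, its window contains this event, and $n_J\ge k-s_i$. This gives the second part.

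*Planned version.* Removing a step cannot decrease (S.1), so the jobs open at that step satisfy $\sum w_J(3n_J^2-3n_J+1)\le8$. This implies (S.3), and summing over the steps gives $\sum_Jw_Jn_J^3\le8k_T$.

Adding a step at an event cannot decrease (S.1) either, so the windows containing it satisfy $\sum w_J(3n_J^2+3n_J+1)\ge8$. Their total weight is at most $2$, and $3n^2+3n\le6n^2$ for integers $n\ge0$. Hence $\sum w_Jn_J^2\ge1$.

*Comparison with the clock.* Write $J^-=(i,j-1)$, noting that $\phi[(i,0)]=0$. Multiply the second part of (S.4) by $\phi_v-\phi_{v-1}$ and sum over $v\ge1$. The inequalities of Hölder and Minkowski, with Lemma S.1, give

$$\phi_N\le\sum_Jw_Jn_J^2\big(\phi[J]+\phi[J^-]\big)\le2(24k_T)^{2/3}(3\phi_N)^{1/3}.$$

Therefore $\phi_N\le24^{3/2}k_T\le118k_T$. ∎

Now fix a completed run and number its steps $1,\dots,K$. After shifting the indices, clip $\ell_J$ and $s_J$ to $[0,K]$, and clip $e_J$ to $[1,K+1]$. From here on, and in (S.2), $n_J$ is computed from the clipped values.

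Clipping preserves (S.3) and the inequalities $\ell_J\le s_J<e_J$. Because of the fictitious contacts, the intervals $(\ell_J,s_J]$ of each agent partition $(0,K]$. Set $h_{K+1}=0$, in agreement with (5) and (S.2).

**Lemma S.3.** *In both versions, $\sum_{s=1}^kh_k(s)<M$. Moreover, there are numbers $\nu_J(s)>0$, for $\ell_J<s<e_J$, such that $\sum_s1/\nu_J(s)\le1$ and*

$$h_{k-1}(s)-h_k(s)\ge\sum_{J:\ e_J=k,\ \ell_J<s}w_J\,\nu_J(s)\qquad(1\le s<k\le K+1).\tag{S.5}$$

*Proof.* In the planned version, take $\nu_J(s)=n_J$. Then (S.5) is an equality, and

$$\sum_sh_k(s)=\sum_{J\ \rm open}w_Jn_J(k-\ell_J)\le8<M.$$

In the online version, put $\eta=\beta/\sqrt L\le\beta$ and $\nu_J(s)=\beta(s-\ell_J)+\eta n_J$. For $n_J\ge1$,

$$\sum_s\frac1{\nu_J(s)}\le\int_0^{n_J}\frac{da}{\beta a+\eta n_J}=\frac{\ln(1+\sqrt L)}{\beta}=1.$$

By (S.3) at step $k-1$, we have $W_{k-1}(s)(k-1-s)^2\le8$. Consequently,

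$$6\Big(\sqrt{W_{k-1}(s)}-\sqrt{W_k(s)}\Big)\ge(k-1-s)\big(W_{k-1}(s)-W_k(s)\big).$$

Each job in the sum in (S.5) thus contributes at least $w_J\big[2\beta(s-\ell_J)+\eta(k-1-s)\big]$ to the left side. This is at least $w_J\nu_J(s)$, because $n_J=(s-\ell_J)+(k-1-s)$.

It remains to bound $\sum_sh_k(s)$. For the jobs open at step $k$, put $a_J=k-\ell_J$. By (S.3),

$$\sum_{s=1}^k\ \sum_{J\in\mathcal O_k(s)}w_J(s-\ell_J)=\sum_{s=1}^k(k-s+1)W_k(s)=\sum_{J\ \rm open}w_J\frac{a_J(a_J+1)}2\le8.$$

Rule (3) gives $a_J\le2/\sqrt{w_{\min}}$, so $W_k(s)=0$ unless $k-s+1\le2/\sqrt{w_{\min}}$. The Cauchy–Schwarz inequality yields

$$\sum_s\sqrt{W_k(s)}\le\sqrt8\,\Big(\sum_{1\le a\le2/\sqrt{w_{\min}}}\frac1a\Big)^{1/2}\le\sqrt{8L}.$$

Hence $\sum_sh_k(s)\le16\beta+6\sqrt8\,\beta<34\beta$. ∎

In particular, the coefficient of $z_k$ in (4) is positive, so the method is well defined. By induction, every $z_k$ lies in $b+\operatorname{range}(A)$.

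**Lemma S.4.** *If the run starts from the residual $b$, then*

$$\sum_iw_i\langle Y_K,P_iY_K\rangle\le M\|b-R^*\|^2.$$

*Proof.* Since $P_iR^*=0$, subtracting $R^*$ from $b$ and from every $z_k$ preserves (4). We may therefore assume $R^*=0$.

Put $z_0=b$. For the analysis only, define $z_{K+1}$ by

$$Mz_{K+1}=Mb-\sum_J(K-\ell_J)d_J.$$

Let $\bar h_0(0)=M$. For $1\le k\le K+1$, let

$$\bar h_k(0)=0,\qquad\bar h_k(s)=h_k(s)\ \ (1\le s<k),\qquad\bar h_k(k)=M-\sum_{1\le s<k}h_k(s).$$

For $0\le s<k$, put $\gamma_k(s)=\bar h_{k-1}(s)-\bar h_k(s)$. Lemma S.3 gives $\bar h_k(k)>h_k(k)$. Hence $\gamma_k(s)\ge0$, and for $s\ge1$ it is at least the right side of (S.5). Also, $\sum_{s<k}\gamma_k(s)=\bar h_k(k)$.

The left side of (4) equals $\sum_{s\le k}\bar h_k(s)z_s$. Subtracting consecutive equations gives

$$\sum_{s<k}\gamma_k(s)(z_k-z_s)=-G_k,$$

where

$$G_k=\sum_{e_J<k}d_J+\sum_{e_J=k}(k-\ell_J)d_J\quad(k\le K),\qquad G_{K+1}=\sum_{e_J=K+1}(K-\ell_J)d_J.$$

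The energy $E_k=\sum_{s\le k}\bar h_k(s)\|z_s\|^2$ therefore obeys

$$E_k-E_{k-1}=-2\langle G_k,z_k\rangle-\sum_{s<k}\gamma_k(s)\|z_k-z_s\|^2.\tag{S.6}$$

Put $\Delta_J=Y_{s_J}-Y_{\ell_J}$ and $v_J=\sum_{\ell_J<s<e_J}(z_{e_J}-z_s)$. Collecting the terms that contain each $d_J$, we obtain

$$\sum_{k=1}^{K+1}\langle G_k,z_k\rangle=\sum_J\langle d_J,\;Y_K-Y_{\ell_J}+v_J\rangle.$$

For the jobs of one agent $i$, taken in order, $Y_K-Y_{\ell_J}=\sum_{J'\ge J}\Delta_{J'}$ and $\sum_J\Delta_J=Y_K$. Since $d_J=w_iP_i\Delta_J$, summing over these jobs gives

$$2\sum_J\langle d_J,Y_K-Y_{\ell_J}\rangle=w_i\langle Y_K,P_iY_K\rangle+w_i\sum_J\langle\Delta_J,P_i\Delta_J\rangle.$$

The inequalities $0\preceq P_i\preceq I$ imply

$$\langle\Delta_J,P_i\Delta_J\rangle+2\langle P_i\Delta_J,v_J\rangle\ge-\|v_J\|^2.$$

Summing (S.6) over $k$ and inserting the last three displays, we find

$$0\le E_{K+1}\le M\|b\|^2-\sum_iw_i\langle Y_K,P_iY_K\rangle+\sum_Jw_J\|v_J\|^2-\sum_k\sum_{s<k}\gamma_k(s)\|z_k-z_s\|^2.$$

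By the Cauchy–Schwarz inequality, $\|v_J\|^2\le\sum_s\nu_J(s)\|z_{e_J}-z_s\|^2$. By (S.5), the last two terms therefore have a nonpositive sum. ∎

*Proof of Theorem S.1.* Let $R=Y_K/K$. Since $R-R^*\in\operatorname{range}(A)$, Lemma S.4 gives

$$\lambda\|R-R^*\|^2\le\sum_iw_i\langle R,P_iR\rangle\le\frac M{K^2}\|b-R^*\|^2\le\frac\lambda4\|b-R^*\|^2.$$

Thus each run at least halves the error. We have $K\le3\sqrt{M/\lambda}$, so by Lemma S.2 at least $\phi(T)\sqrt{\lambda/M}/354-1$ runs are complete at time $T$. Substituting $M=34\beta$ or $M=9$ finishes the proof. ∎

## S.3 A lower bound for every schedule

A *projection method* knows $b$, the schedule, the weights, $\lambda$ and the dimensions. It learns about $A$ only from the answers to its jobs. Its queries and its output may be arbitrary measurable, randomized functions of what it has seen.

**Theorem S.2.** *Fix a schedule and a time $T$. Assume $\max_iw_i\le1/2$ and $0<\lambda\le w_{\min}/64$. There is a distribution over problems (1) of some finite dimension, with full column rank and $\lambda_w\ge\lambda$, on which every projection method satisfies (7) with probability at least $0.9$.*

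We first prescribe the optimal residual and the projections acting on it, one coordinate at a time. A separation argument shows that these prescriptions can be made consistent.

Put $\mu=2\lambda$ and $\varepsilon=\frac14\exp(-83\sqrt\lambda\,\phi_N)$. Let $\sigma_{N+1}=+\infty$, and let $j_i(v)$ be the number of contacts of agent $i$ in $[0,T]$ strictly before $\sigma_v$.

A *type* is a triple $(v,\alpha,\kappa)$ consisting of a level $v\in\{0,\dots,N+1\}$, labels $\alpha_1,\dots,\alpha_p$, and a vector $\kappa\in[-1,1]^p$, subject to the following conditions.

- At level $0$, we require $\alpha_i=0$ and $\kappa_i=\mu$ for all $i$.
- At a level $v\ge1$, we require $\alpha_i\in\{j_i(v)-1,\,j_i(v)\}$ and $\sum_iw_i\kappa_i=-\mu$.

**Lemma S.5.** *There is a finitely supported probability measure $\pi$ on types such that*

$$\mathbb E_\pi\big[\kappa_i(1-\kappa_i)\mathbf 1_{\alpha_i=j}\big]=0\ \text{ for all }i,j,\qquad\pi(v=N+1)\ge4\varepsilon^2\pi(v=0)>0.\tag{S.7}$$

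*Proof.* At every positive level, $\sum_iw_i\kappa_i(1-\kappa_i)\le-\mu$. The equalities in (S.7) therefore force $\pi(v=0)>0$, and it suffices to obtain the other conditions.

Suppose this is impossible. Map each type to

$$\Big(\big(\kappa_i(1-\kappa_i)\mathbf 1_{\alpha_i=j}\big)_{i,j},\ \ \mathbf 1_{v=N+1}-4\varepsilon^2\mathbf 1_{v=0}\Big).$$

The convex hull of the image is compact and misses the ray $\{0\}\times[0,\infty)$. Strict separation gives real numbers $\psi_{i,j}$ and $\theta\ge0$ such that, for every type,

$$\sum_iw_i\psi_{i,\alpha_i}\kappa_i(1-\kappa_i)+\theta\big(\mathbf 1_{v=N+1}-4\varepsilon^2\mathbf 1_{v=0}\big)<0.\tag{S.8}$$

We show that $\ln\psi$ would then grow faster than Lemma S.1 permits.

*Step 1: the multipliers at one level are close to each other.* Fix a level $v\ge1$ and admissible labels. Taking $\kappa_i=-\mu$ in (S.8) shows that $\bar\psi=\sum_iw_i\psi_{i,\alpha_i}>0$. Put

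$$\delta_i=\psi_{i,\alpha_i}/\bar\psi-1,\qquad V=\sum_iw_i\delta_i^2,\qquad\rho=\max_i|\delta_i|,\qquad\zeta=\frac1{2(1+\rho)}.$$

The vector $\kappa_i=-\mu+\zeta\delta_i$ is admissible. It satisfies

$$\sum_iw_i(1+\delta_i)\kappa_i=-\mu+\zeta V,\qquad\sum_iw_i(1+\delta_i)\kappa_i^2\le\mu^2+\tfrac12\zeta V.$$

By (S.8), $V<4(1+\rho)\mu(1+\mu)$. Since $w_{\min}\rho^2\le V$ and $\mu\le w_{\min}/32\le1/64$, we get $\rho^2/(1+\rho)<1/6$. Thus $\rho<1/2$ and $V\le7\mu$.

In particular, the multipliers are positive, and we may put $\xi_{i,j}=\ln\psi_{i,j}$. We have $\ln^2(1+\delta)\le2\delta^2$ for $|\delta|\le1/2$. Hence the variance with respect to the weights satisfies

$$\operatorname{Var}_w(\xi_{i,\alpha_i})\le14\mu.\tag{S.9}$$

Now choose each label independently and uniformly from its two values. The expectation of the left side of (S.9) is at least

$$\tfrac14\sum_iw_i(1-w_i)\big(\xi_{i,j_i(v)}-\xi_{i,j_i(v)-1}\big)^2.$$

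Since $w_i\le1/2$, it follows that

$$\sum_iw_i\big(\xi_{i,j_i(v)}-\xi_{i,j_i(v)-1}\big)^2\le112\mu.\tag{S.10}$$

*Step 2: an upper bound on their growth.* For $0\le v\le N$, let $y_v=\sum_iw_i\xi_{i,j_i(v+1)-1}$. By (S.10), $(y_v-y_{v-1})^2\le112\mu$. Together with (S.9), this shows that every $u$ between $y_{v-1}$ and $y_v$ satisfies

$$\sum_iw_i\big(\xi_{i,j_i(v)-1}-u\big)^2\le126\mu.\tag{S.11}$$

Let $\bar y_v=\max_{v'\le v}y_{v'}$ and $X=\bar y_N-\bar y_0$. If the interval $[\bar y_{v-1},\bar y_v]$ has positive length, it lies in $[y_{v-1},y_v]$. Integrate (S.11) over these intervals and sum over $v$.

The number $\xi_{i,j_i(v)-1}$ is constant within a job $J$. The integral of $(\xi-u)^2$ over an interval of length $\bar y[J]$ is at least $\bar y[J]^3/12$. Therefore $\mathcal E(\bar y)\le1512\mu X$, and Lemma S.1 gives

$$y_N-y_0\le X\le165\sqrt\lambda\,\phi_N.\tag{S.12}$$

*Step 3: a lower bound on their growth.* Let $\Psi_v=\sum_iw_i\psi_{i,j_i(v+1)-1}$. Apply (S.8) at level $0$, and at level $N+1$ with the smaller labels and $\kappa_i=-\mu$. This gives

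$$\mu(1-\mu)\Psi_0<4\varepsilon^2\theta<4\varepsilon^2\mu(1+\mu)\Psi_N.$$

Hence $\Psi_N/\Psi_0>1/(5\varepsilon^2)$. Jensen's inequality gives $y_0\le\ln\Psi_0$, and $\rho<1/2$ gives $y_N\ge\ln(\Psi_N/2)$. Thus

$$y_N-y_0>\ln\frac1{10\varepsilon^2}>166\sqrt\lambda\,\phi_N,$$

which contradicts (S.12). ∎

*Proof of Theorem S.2.*

*The instance.* Let $\Omega$ be the support of $\pi$. Define vectors in $\mathbb R^\Omega$ by

$$r(\omega)=\sqrt{\pi(\omega)},\qquad u_{i,j}(\omega)=\kappa_i\mathbf 1_{\alpha_i=j}\,r(\omega).$$

By (S.7), $\langle u_{i,j},r\rangle=\|u_{i,j}\|^2$. For each nonzero $u_{i,j}$, add a new coordinate vector $f_{i,j}$ and give agent $i$ the column

$$a_{i,j}=\frac{u_{i,j}}{\|u_{i,j}\|}+\sqrt{\mu/w_i}\;f_{i,j}.$$

Every agent receives a column, since $u_{i,0}\neq0$. The columns of one agent are orthogonal, and the new coordinates give $A$ full column rank.

The number $\lambda_w$ is the smallest eigenvalue of the Gram matrix of the vectors $\sqrt{w_i}\,a_{i,j}/\|a_{i,j}\|$. Keeping only the contribution of the new coordinates gives

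$$\lambda_w\ge\min_i\frac{\mu}{1+\mu/w_i}\ge\lambda.$$

Put $b=r+\mu^{-1}\sum_{i,j}w_iu_{i,j}$. This vector equals $2r$ at level $0$ and vanishes elsewhere. The coefficients $x^*_{i,j}=w_i\|u_{i,j}\|/\mu$ have residual

$$R^*=r-\sum_{i,j}\sqrt{w_i/\mu}\,\|u_{i,j}\|\,f_{i,j}.$$

This residual is orthogonal to every column, so $x^*$ solves (1). Let $r_+$ be the restriction of $r$ to level $N+1$. The restriction of $Ax^*$ to that level is $-r_+$, and (S.7) gives

$$\|r_+\|\ge\varepsilon\|b\|\ge\varepsilon\|Ax^*\|.$$

*Propagation of information.* For $0\le t\le T$, let $\mathcal N(t)$ be the span of $b$ and the columns $a_{i,j}$ with $t_{i,j+1}\le t$. By the definition of the labels, $u_{i,j}$ is supported on levels with $t_{i,j-1}<\sigma_v\le t_{i,j+1}$. Hence vectors in $\mathcal N(t)$ vanish on all levels with $\sigma_v>t$. It follows that every column $a_{i,j'}$ with $j'>j$ is orthogonal to $\mathcal N(t_{i,j})$. Therefore

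$$P_i\,\mathcal N(t_{i,j})\subseteq\mathcal N(t_{i,j+1})\qquad\text{whenever }t_{i,j+1}\le T.\tag{S.13}$$

*Arbitrary methods.* Let $m_0$ be the number of rows of $A$. Choose a large integer $D$, a unit vector $e\in\mathbb R^D$, and independent Haar orthogonal matrices $O,O_1,\dots,O_p$. The hard problem is

$$A_i'=O(A_i\otimes I_D)O_i,\qquad b'=O(b\otimes e).$$

It has full column rank and the same $\lambda_w$. Fix the random choices of the method, and expose the orthogonal matrices only as needed:

- At the start, expose $O$ on $b\otimes e$.
- When a query $q$ is sent, expose $O^{\mathsf T}q$.
- When its answer arrives, expose $O$ on $(P_i\otimes I)O^{\mathsf T}q$, and expose $O_i^{\mathsf T}$ on $(A_i\otimes I)^\dagger O^{\mathsf T}q$.
- At time $T$, expose $O_i\hat x_i$ for each block $\hat x_i$ of the output.

Conditionally on the exposed values, the matrices remain independent and Haar distributed between the orthogonal complements of the exposed subspaces. The new component of $O^{\mathsf T}q$, or of $O_i\hat x_i$, therefore has a uniformly random direction in the relevant complement. We may generate this direction by projecting a fresh standard Gaussian vector onto that complement.

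Draw all these Gaussian vectors in advance. Regard each as a matrix with $D$ columns, and let $\mathcal G\subseteq\mathbb R^D$ be the span of all their rows. The law of $\mathcal G$ is rotation invariant, and its dimension is bounded independently of $D$. For large $D$, we thus have $\operatorname{dist}(e,\mathcal G)\ge4/5$ with probability at least $0.9$.

The space $\mathbb R^{m_0}\otimes\mathcal G$ is invariant under every $P_i\otimes I$. By induction and (S.13), after applying $O^{\mathsf T}$, all queries sent and all projections received by time $t$ lie in

$$\mathcal N(t)\otimes e+\mathbb R^{m_0}\otimes\mathcal G.$$

Each $O_i\hat x_i$ is a combination of exposed coefficient vectors and one of the Gaussian vectors. Hence $O^{\mathsf T}A'\hat x$ lies in the same space with $t=T$.

The rows of $O^{\mathsf T}A'\hat x$ at level $N+1$ thus lie in $\mathcal G$, while the corresponding rows for the exact solution form $-r_+\otimes e$. The error is at least $\|r_+\|\operatorname{dist}(e,\mathcal G)$. With probability at least $0.9$, this is at least $\frac45\varepsilon\|b'\|$, which proves (7). ∎

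## S.4 Constant solving times

**Corollary S.3.** *Suppose agent $i$ handles one job at a time and needs time $\tau_i>0$ for it. Assume $\max_iw_i\le1/2$ and $0<\lambda\le w_{\min}/64$, and let $\epsilon$ be below a small absolute constant. Consider all problems with $\lambda_w\ge\lambda$, in any dimension. The least time in which a projection method can guarantee $\|A(\hat x-x^*)\|\le\epsilon\|Ax^*\|$ with probability $1/2$ is given by (9). The method may choose when its jobs start.*

*Proof.* Put $\bar\tau^2=\sum_iw_i\tau_i^2$ and $\tau_{\max}=\max_i\tau_i$, and consider the periodic schedule $t_{i,j}=j\tau_i$. Its last event in $[0,T]$ is at least $T-\bar\tau$. By (8), $\phi(T)\ge(T-\bar\tau)/(3\bar\tau)$, and the planned version in Theorem S.1 gives the upper bound.

For the lower bound, first let $T\ge\tau_{\max}$. Agent $i$ starts at most $2T/\tau_i$ jobs by time $T$. Hölder's inequality and Lemma S.1 give

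$$\bar\tau^2\phi_N=\sum_{J=(i,j)}w_i\tau_i^2\,\phi[J]\le(2T\bar\tau^2)^{2/3}(3\phi_N)^{1/3}.$$

Since $\phi$ is nondecreasing, it follows that $\phi(T)\le\sqrt{12}\,\max(T,\tau_{\max})/\bar\tau$ for all $T$.

A job of length $\tau_i$, started at any time, contains a whole job of the periodic schedule with periods $\tau_i/2$. Distinct jobs contain distinct periodic jobs. Any method can therefore be simulated on that fixed schedule, whose clock is at most $7(T+\tau_{\max})/\bar\tau$.

Finally, $\sqrt\lambda\,\tau_{\max}\le\bar\tau/8$, because $w_{\min}\tau_{\max}^2\le\bar\tau^2$. Theorem S.2 now gives

$$\epsilon\ge\tfrac15\exp\!\big(-581\,(\sqrt\lambda\,T/\bar\tau+1/8)\big).$$

For sufficiently small $\epsilon$, this forces $T=\Omega\big(\bar\tau\lambda^{-1/2}\ln(1/\epsilon)\big)$. ∎
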